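\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{ON THE EXACT CONTROLLABILITY OF A FLEXIBLE SATELLITE MODEL WITH MAGNETIC ACTUATION IN AN EQUATORIAL ORBIT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove exact controllability of a nonlinear infinite-dimensional model of a satellite controlled by magnetorquers alone, in a circular equatorial orbit with a constant magnetic field. The satellite consists of a rigid carrier and an undamped Euler--Bernoulli boom. The boom has the same stiffness in both bending planes, and its lowest frequency exceeds $\sqrt3$ times the orbital rate. In the linear approximation at the Earth-pointing equilibrium, the pitch angle and all in-plane bending modes are uncontrollable. Nevertheless, the nonlinear system is small-time locally exactly controllable, provided that the carrier is not a flat body in the orbital plane and the static pitch stiffness is nonzero. The control cost is of the order of the square root of the data, and this order is sharp. Moreover, for any moments of inertia of the carrier, any two states can be joined in finite time. The controls are square integrable, with no amplitude bound, and the deformations belong to a Sobolev space smoother than the energy space.
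\end{abstract}

\section{Introduction}

When the linear approximation of a control system is not controllable, the missing directions have to be produced by the nonlinear terms. For ordinary differential equations, this mechanism is described by Lie brackets~\cite{Sus,AS}. For distributed parameter systems, the main tools are the return method and power series expansions~\cite{Cor,CC}. The case of infinitely many missing directions has been treated for particular models. Examples are the controllability of a water tank in large time~\cite{Tank} and the null controllability of certain parabolic systems~\cite{CL,BM}.

We study a problem of this kind in spacecraft dynamics. A magnetorquer cannot create a torque along the geomagnetic field. The controllability results of~\cite{Bhat,Yang} for rigid satellites compensate for this by using the variation of the field along the orbit. In an equatorial orbit with a constant field, there is no such variation. For this case, Yevgenieva, Zuyev, and Kalosha~\cite{YZK} showed that a rigid satellite is still small-time locally controllable at a relative equilibrium if its moments of inertia satisfy $I_1\ne I_2+I_3$ and $I_2\ne I_3$. Their proof recovers two missing directions by Sussmann's theorem.

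The model of~\cite{YZK} was obtained by discarding the deformation of a flexible boom, for which partial stabilization had been studied in~\cite{KYZ}. Coupled body--beam systems have a long history, including their nonlinear dynamics~\cite{BaL}, exact controllability of linear models~\cite{LM}, and nonlinear stabilization~\cite{CdN}. We are not aware of an exact controllability result for a nonlinear flexible satellite with magnetic actuation.

In this paper, we retain all bending modes of the boom and their reaction on the carrier. The linear approximation then misses infinitely many directions. For a boom with isotropic stiffness and the spectral property (H) below, we prove small-time local exact controllability with $L^2$ controls, under two conditions analogous to those of~\cite{YZK}. If the first mode has positive mass, we also prove global exact controllability without these two conditions.

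The local proof constructs a regular zero of the second-order approximation of the endpoint map. This criterion is classical~\cite[Chapter~20]{AS}, and such a zero was recently found for the water tank in~\cite{Kit}. Our construction combines two effects. A rapid coning motion of the carrier acts like a reaction wheel on the pitch axis. This is the familiar generation of a Lie bracket by oscillations~\cite{Liu}, but here it must avoid resonance with infinitely many modes. Secondly, when the boom is tilted out of the orbital plane, the rotation of the carrier about the boom gives exact control of the in-plane modes. As in~\cite{BL}, we work in a space smoother than the energy space, in which the usual implicit function theorem applies.

\section{Mathematical model}

Let the center of mass $O$ of the carrier move in a circular orbit. The influence of the boom on the motion of $O$ is neglected. The orbit coordinate system (OCS) has unit vectors $\eta_1$ (normal to the orbit), $\eta_2$ (tangent), and $\eta_3$ (zenith). It rotates with angular velocity $\nu\eta_1$, where $\nu\neq0$; in the notation of~\cite{YZK}, $\nu=-\omega_0$. Vectors are identified with their OCS coordinates, and dots denote derivatives of these coordinates.

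The columns of $R\in SO(3)$ are the principal axes of the carrier. Its inertia tensor is $\I=R\diag(I_1,I_2,I_3)R^\top$ with $I_j>0$, and its absolute angular velocity $\omega$ satisfies
\begin{equation}\label{kin}
\dot R\,a=(\omega-\nu\eta_1)\times Ra,\qquad a\in\R^3 .
\end{equation}
The boom has length $\ell$, linear density $\rho$, and bending stiffness $E_b$. It is clamped along the axis $\gamma=R\eta_3$ at a distance $d\ge0$ from $O$. Its point $s\in[0,\ell]$ is located at $r=(d+s)\gamma+w(s,t)$, where $w\perp\gamma$.

The acceleration of a particle relative to $O$, minus the gravity gradient acceleration, is given by Hill's operator
\[
\D r=\ddot r+2\nu\,\eta_1\times\dot r+\nu^2Sr,\qquad S=\diag(1,0,-3).
\]
Let $P$ be the orthogonal projection onto $\gamma^\perp$. The beam equation and the balance of angular momentum are
\begin{gather*}
\rho P\D r+E_bw_{ssss}=0,\qquad (w,w_s)|_{s=0}=0,\quad (w_{ss},w_{sss})|_{s=\ell}=0,\\
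\frac{d}{dt}(\I\omega)+\nu\eta_1\times\I\omega-3\nu^2\eta_3\times\I\eta_3+\rho\int_0^\ell r\times\D r\,ds=\tau,\qquad \tau=\beta\,Ru\times\eta_1 .
\end{gather*}
Here $\beta\eta_1\neq0$ is the geomagnetic field, and the control $u\in\R^3$ is the magnetic moment in the body frame.

Let $\varphi_k$ be the modes of the clamped--free beam, orthonormal in $L^2(\rho\,ds)$, and let $\lambda_k$ be their frequencies. Write $d+s=\sum c_k\varphi_k(s)$. The standard formulas for these modes give
\[
\lambda_k=\varkappa_k^2\sqrt{E_b/\rho},\qquad
c_k=2\sqrt{\rho/\ell}\left(\frac1{\varkappa_k^{2}}+\frac d{\varkappa_k}\,
\frac{\sinh\varkappa_k\ell-\sin\varkappa_k\ell}{\cosh\varkappa_k\ell+\cos\varkappa_k\ell}\right)>0,
\]
where $\varkappa_k\ell=(k-\frac12)\pi+o(1)$ are the positive roots of $\cos x\cosh x=-1$. We put
\[
w=\sum_{k\ge1}c_k\varphi_k(s)\xi_k(t),\qquad r_k=\gamma+\xi_k,\qquad m_k=c_k^2 .
\]
The equations of motion become
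\begin{gather}
P\D r_k+\lambda_k^2\xi_k=0,\qquad \xi_k\perp\gamma,\qquad k\ge1,\label{boom}\\
\frac{d}{dt}(\I\omega)+\nu\eta_1\times\I\omega-3\nu^2\eta_3\times\I\eta_3+\sum_{k\ge1}m_k\,r_k\times\D r_k=\beta\,Ru\times\eta_1 .\label{hub}
\end{gather}

We study system \eqref{kin}--\eqref{hub} for arbitrary parameters such that, with some $c,C>0$,
\begin{equation}\tag{H}
\lambda_1>\sqrt3\,|\nu|,\qquad \lambda_{k+1}-\lambda_k\ge ck,\qquad 0\le m_k\le C/\lambda_k\qquad(k\ge1).
\end{equation}
For the uniform boom, the last two conditions hold automatically and all $m_k$ are positive. If all $m_k$ are set to zero, the boom does not act on the carrier, and \eqref{kin}, \eqref{hub} are the rigid body equations of~\cite{YZK}.

We denote by $\HH$ the Hilbert space of scalar or vector sequences $(a_k,\dot a_k)$ with
\[
\|a\|_\HH^2=\sum_k\big(\lambda_k^2|a_k|^2+|\dot a_k|^2\big)<\infty .
\]
The state space is the Hilbert manifold
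\[
\X=\big\{x=(R,\omega,\xi,\dot\xi)\in SO(3)\times\R^3\times\HH:\ \ip{\xi_k}{\gamma}=0,\ \ip{\dot\xi_k}{\gamma}+\ip{\xi_k}{\dot\gamma}=0\big\},
\]
where $\dot\gamma=(\omega-\nu\eta_1)\times\gamma$. Distances are measured in the ambient Hilbert space. For the uniform boom, this means that $(w,\dot w)\in H^3\times H^1$ if $d>0$ and $(w,\dot w)\in H^4\times H^2$ if $d=0$, with those boundary conditions that make sense in these spaces.

A {\em motion} on $[0,T]$ is a curve $x\in C([0,T];\X)$, with $\omega\in H^1$ and each $\xi_k\in H^2$, which satisfies \eqref{kin}--\eqref{hub} for some $u\in L^2(0,T;\R^3)$. Lemma~2 shows that the series in~\eqref{hub} converges in $L^2(0,T)$ and that $x(0)$ and $u$ determine the motion uniquely.

\section{Main results}

For $u=0$, the system has the Earth-pointing equilibrium
\[
x_e:\qquad R=\mathrm{Id},\quad \omega=\nu\eta_1,\quad \xi=\dot\xi=0 .
\]

{\bf Definition~1.} System \eqref{kin}--\eqref{hub} is {\em small-time locally exactly controllable} at $x_e$ if, for all $T,\eps>0$, any two states sufficiently close to $x_e$ are joined by a motion on $[0,T]$ with $\|u\|_{L^2}\le\eps$. It is {\em globally exactly controllable} if, for all $x^0,x^1\in\X$, there exist $T>0$ and a motion with $x(0)=x^0$ and $x(T)=x^1$.

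\medskip
We introduce the constants
\[
\Delta_1=I_2+I_3-I_1,\qquad \Delta_2=I_2-I_3+\sum_{k\ge1}m_k\Big(1-\frac{3\nu^2}{\lambda_k^2}\Big).
\]

{\bf Theorem~1.} {\em Assume {\rm(H)}, $\Delta_1\ne0$, and $\Delta_2\ne0$. Then system \eqref{kin}--\eqref{hub} is small-time locally exactly controllable at $x_e$. More precisely, for each $T>0$ there are $\delta,C>0$ such that any $x^0,x^1\in\X$ with $\|x^0-x_e\|+\|x^1-x_e\|<\delta$ are joined by a motion on $[0,T]$ satisfying
\begin{equation}\label{cost}
\|u\|_{L^2(0,T)}+\max_t\|x(t)-x_e\|\le C\big(\|x^0-x_e\|+\|x^1-x_e\|\big)^{1/2}.
\end{equation}
The control can be chosen to depend continuously on $(x^0,x^1)$. The exponent $1/2$ cannot be increased.}

\medskip
{\bf Theorem~2.} {\em Assume {\rm(H)} and $m_1>0$. Then system \eqref{kin}--\eqref{hub} is globally exactly controllable for all $I_1,I_2,I_3>0$.}

\medskip
{\em Remark.} The condition $\Delta_1\neq0$ excludes only a carrier that is flat and lies in the orbital plane at $x_e$. The number $3\nu^2\Delta_2$ is the static pitch stiffness of the whole satellite. For $m_k\equiv0$, these are exactly the conditions of~\cite{YZK}. For a boom of positive mass, $\Delta_2>0$ whenever $I_2\ge I_3$, so that even a spherical carrier is allowed.

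\medskip
The linear test does not apply at $x_e$. To see this, let $R_j(\cdot)$ denote the rotation about $\eta_j$ and write
\[
R=R_1(\alpha)R_2(\phi)R_3(\psi),\qquad p_k=\ip{\xi_k}{\eta_1},\qquad q_k=\ip{\xi_k}{\eta_2}.
\]
Here $\alpha,\phi,\psi$ are the pitch, roll, and yaw angles. The out-of-plane and in-plane variables
\[
y=(\phi,\dot\phi,\psi,\dot\psi,p,\dot p)\in Y=\R^4\times\HH,\qquad z=(\alpha,\dot\alpha,q,\dot q)\in Z=\R^2\times\HH
\]
form a smooth chart of $\X$ centered at $x_e$. As shown in Section~4.2, the linear approximation contains the closed subsystem
\begin{equation}\label{lin}
\ddot q_k+\lambda_k^2q_k=\ddot\alpha+3\nu^2\alpha,\qquad
I_1\ddot\alpha+3\nu^2(I_2-I_3)\alpha+\sum_{k\ge1}m_k(\lambda_k^2-3\nu^2)q_k=0 .
\end{equation}
Thus {\em the control has no first-order effect on the infinite-dimensional component $z$}.

\section{Small-time local controllability: Proof of Theorem~1}

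\subsection{Linear estimates and the Cauchy problem}

We use the following form of Ingham's inequality~\cite{Har,KL}.

\medskip
{\bf Theorem~3.} {\em Let $0<\mu_1<\mu_2<\dots$ and $\mu_{k+1}-\mu_k\to\infty$. For each $T>0$, the $L^2(0,T)$ norm of $\sum_{k,\pm}c_k^\pm e^{\pm i\mu_kt}$ is equivalent to the $\ell^2$ norm of its coefficients.}

\medskip
Suppose in addition that $\mu_{k+1}-\mu_k\ge ck$. If $i\mu_j$ is the point of $\{i\mu_k\}$ nearest to $s\in\mathbb C$, then $|s-i\mu_k|\ge\frac12|\mu_k-\mu_j|\ge\frac c4(k-j)^2$. The same holds for the points $-i\mu_k$. Consequently,
\begin{equation}\label{sigma}
\sigma(s):=\sum_{k,\pm}\frac1{|s\mp i\mu_k|}\le C\delta^{-1/2}
\quad\text{if}\quad \operatorname{dist}(s,\{\pm i\mu_k\})\ge\delta\ge1 .
\end{equation}

{\bf Lemma~1.} {\em For such a sequence, define $\HH$ with the weights $\mu_k$ and consider
\begin{equation}\label{osc}
\ddot a_k+\mu_k^2a_k=V(t)+f_k(t),\qquad V\in L^2(0,T),\quad f\in L^1(0,T;\ell^2),
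\end{equation}
with initial data in $\HH$. The following holds, with constants that are bounded for bounded $T$.

{\rm(a)} The solution is continuous in $\HH$, and $\|a(t)\|_\HH\le C(\|a(0)\|_\HH+\|f\|+\|V\|)$.

{\rm(b)} For a bounded sequence $(b_k)$, the series $\sum b_k\mu_ka_k$ converges in $L^2(0,T)$. Its norm is at most $C(\|a(0)\|_\HH+\|f\|+T^{1/2}\|V\|)$.

{\rm(c)} For $f=0$, the system with input $V$ is exactly controllable in $\HH$ in any time $T>0$.}

\begin{proof}
The variables $\zeta_k^\pm=\dot a_k\pm i\mu_ka_k$ satisfy
\[
\zeta_k^\pm(t)=e^{\pm i\mu_kt}\zeta_k^\pm(0)+\int_0^te^{\pm i\mu_k(t-s)}\big(V(s)+f_k(s)\big)\,ds .
\]
By Theorem~3 and duality, the map $V\mapsto\big(\int_0^Te^{\mp i\mu_ks}V\,ds\big)_{k,\pm}$ from $L^2$ to $\ell^2$ is bounded and onto. This gives (a) and (c).

In (b), the contribution of the initial data is bounded by Theorem~3, and that of $f$ by Theorem~3 and Minkowski's inequality. The contribution of $V$ is a convolution whose Laplace multiplier is dominated, together with its partial sums, by $C\sigma(s)$. It remains to apply~\eqref{sigma}, Plancherel's theorem, and dominated convergence on the line $\operatorname{Re}s=\max(1,1/T)$.
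\end{proof}

Differentiating the constraint $\ip{\xi_k}{\gamma}=0$ twice, we rewrite~\eqref{boom} as
\begin{equation}\label{normal}
\begin{gathered}
\D r_k+\lambda_k^2\xi_k=n_k\gamma,\\
n_k=-|\dot\gamma|^2-2\ip{\dot\xi_k}{\dot\gamma}-\ip{\xi_k}{\ddot\gamma}+\ip{2\nu\eta_1\times\dot r_k+\nu^2Sr_k}{\gamma}.
\end{gathered}
\end{equation}
Conversely, \eqref{normal} implies $(\partial_t^2+\lambda_k^2)\ip{\xi_k}{\gamma}=0$, so it preserves the constraint. It also gives
\begin{equation}\label{react}
r_k\times\D r_k=-(\lambda_k^2+n_k)\,\gamma\times\xi_k .
\end{equation}
Since $\ddot\gamma-\dot\omega\times\gamma$ is a function of the state, equation~\eqref{hub} takes the form
\begin{equation}\label{hub2}
\M\dot\omega=\tau+\gamma\times B+F(x),\qquad
\M=\I+\sum m_k(\gamma\times\xi_k)(\gamma\times\xi_k)^\top,\qquad B=\sum m_k\lambda_k^2\xi_k .
\end{equation}
Here $\M\ge\min I_j$, and $F$ is a continuous polynomial because $\sum m_k<\infty$.

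Any square integrable torque $\tau\perp\eta_1$ is produced by the control
\begin{equation}\label{u}
u=\beta^{-1}R^\top(\eta_1\times\tau).
\end{equation}
Hence only the $\eta_1$-component of~\eqref{hub} restricts the possible motions.

\medskip
{\bf Lemma~2.} {\em Assume {\rm(H)}.

{\rm(a)} For each $\gamma\in H^2(0,T;S^2)$ and all initial data in $\HH$ satisfying the constraints, \eqref{boom} has a unique solution in $C([0,T];\HH)$, and the series in~\eqref{hub} converges in $L^2$. Both depend smoothly on the data.

{\rm(b)} Let $x^0\in\X$. If $T$ is small, each $u$ with $\|u\|_{L^2(0,T)}\le1$ generates a unique motion from $x^0$. These motions are uniformly bounded, and $\|\dot\omega-\M^{-1}\tau\|_{L^2(0,T)}\to0$ as $T\to0$, uniformly in $u$.

{\rm(c)} For any $T$ and for $(x^0,u)$ near $(x_e,0)$, the motion exists on $[0,T]$. The curve $x$ and the functions $\dot\omega,B\in L^2$ depend smoothly on $(x^0,u)$. The same holds if $v=(\ddot\phi,\ddot\psi)\in L^2$ is prescribed instead of $u$. The control~\eqref{u} is then a smooth function of $(x^0,v)$ which vanishes at $(x_e,0)$.}

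\begin{proof}
(a) System~\eqref{normal} has the form~\eqref{osc} with $V=-P\D\gamma$ and $f_k=A_0(t)\xi_k+A_1(t)\dot\xi_k$. The matrices $A_0,A_1\in L^2$ do not depend on $k$ and are polynomial in $\gamma\in H^2$. By Lemma~1(a), this linear system is solved by Picard iteration. The solution is smooth in the data, with derivatives bounded on bounded sets. Since $m_k\lambda_k$ is bounded, Lemma~1(b) applies to $B$, and \eqref{react} gives the assertion on the series.

(b) Let $\dot\omega$ range over the ball of radius $1+|\beta|/\min I_j$ in $L^2(0,T)$, where $T\le1$. By \eqref{kin} and (a), it determines $x\in C([0,T];\X)$, $V\in L^2$, and $f\in L^2(0,T;\ell^2)$. These are bounded and Lipschitz functions of $\dot\omega$, uniformly in $T$. The following bounds therefore hold both for the quantities and for their Lipschitz constants with respect to $\dot\omega$:
\begin{itemize}
\item $R$, $\xi\in\ell^2$, and $\M$ differ from their initial values by $O(T)$ in the uniform norm;
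\item $F(x)$ is $O(T^{1/2})$ in $L^2$, and $f$ is $O(T^{1/2})$ in $L^1(0,T;\ell^2)$;
\item $B-B^0$ is $O(T^{1/2})$ in $L^2$ by Lemma~1(b), where $B^0\in L^2(0,1)$ corresponds to $V=f=0$.
\end{itemize}
Since $\|B^0\|_{L^2(0,T)}\to0$, the map $\dot\omega\mapsto\M^{-1}(\tau+\gamma\times B+F(x))$ is a contraction of the ball for small $T$. Its fixed point has the stated asymptotics. Any motion lies in such a ball on a short enough interval, which gives uniqueness.

(c) The contraction is smooth in its parameters, and its time step is uniform for $x^0$ near $x_e$. Finitely many steps cover $[0,T]$. For the last assertion, use
\[
\omega=(\nu+\dot\alpha)\eta_1+\dot\phi\,R_1(\alpha)\eta_2+\dot\psi\,\gamma .
\]
In the $\eta_1$-component of~\eqref{hub2}, the coefficient of $\ddot\alpha$ is $\ip{\M\eta_1}{\eta_1}>0$, and the coefficients of $v$ depend only on $R$ and $\xi$. The same contraction argument determines $\ddot\alpha$. The other two components of~\eqref{hub2} then define $\tau$.
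\end{proof}

\subsection{The second-order approximation}

Let $r_{k,j}$ and $\xi_{k,j}$ denote OCS components. We have $\gamma=(\sin\phi,-\sin\alpha\cos\phi,\cos\alpha\cos\phi)$. The first two components of~\eqref{normal} and the first component of~\eqref{hub} read
\begin{equation}\label{exact}
\begin{gathered}
\ddot r_{k,1}+\nu^2r_{k,1}+\lambda_k^2p_k=n_k\gamma_1,\qquad
\ddot r_{k,2}-2\nu\dot r_{k,3}+\lambda_k^2q_k=n_k\gamma_2,\\
\frac d{dt}\ip{\I\omega}{\eta_1}+3\nu^2\I_{23}+\sum m_k(\lambda_k^2+n_k)(\gamma_3q_k-\gamma_2\xi_{k,3})=0 .
\end{gathered}
\end{equation}
Here $\xi_{k,3}=-(\gamma_1p_k+\gamma_2q_k)/\gamma_3$, the value of $n_k$ at $x_e$ is $-3\nu^2$, and
\begin{align*}
\ip{\I\omega}{\eta_1}&=(\nu+\dot\alpha)\big[(I_1\cos^2\psi+I_2\sin^2\psi)\cos^2\phi+I_3\sin^2\phi\big]\\
&\qquad+(I_1-I_2)\dot\phi\cos\phi\sin\psi\cos\psi+I_3\dot\psi\sin\phi,\\
\I_{23}&=(I_2-I_3)\alpha+(I_2-I_1)\phi\psi+O\big(|(\alpha,\phi,\psi)|^3\big).
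\end{align*}
Linearizing the last two equations of~\eqref{exact} gives~\eqref{lin}.

It is convenient to put $q_0=\alpha$ and $\lambda_0=\sqrt3\,|\nu|$. System~\eqref{lin}, with a torque $g$ on the right-hand side of its second equation, becomes
\begin{equation}\label{pitch}
\ddot q_k+\lambda_k^2q_k=V\quad(k\ge0),\qquad I_1V+\sum_{k\ge0}b_k\lambda_kq_k=g,
\end{equation}
where $(b_k)$ is bounded. By Lemma~1(b), the equation for $V$ is solved by a linear contraction on intervals of a fixed small length. Thus \eqref{pitch} is well posed in $Z$, forward and backward in time, for $g\in L^2$. This remains true, with continuous dependence, if forcing terms as in~\eqref{osc} are added for $k\ge1$.

Now start at $x_e$ and apply the input $\eps v$. By Lemma~2(c) and uniqueness for~\eqref{lin}, we have $y=O(\eps)$ and $z=O(\eps^2)$. We keep the same letters for the coefficient of $\eps$ in $y$ and the coefficient of $\eps^2$ in $z$. Then $r_{k,3}=1-\eps^2(\frac12\phi^2+\phi p_k)+O(\eps^3)$, and \eqref{exact} gives
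\begin{align}
\ddot p_k+(\lambda_k^2+\nu^2)p_k&=-(\ddot\phi+4\nu^2\phi),\label{Q1}\\
\ddot q_k+\lambda_k^2q_k&=\ddot\alpha+3\nu^2\alpha-\nu\frac d{dt}\big(\phi^2+2\phi p_k\big),\label{Q2}\\
I_1\ddot\alpha+3\nu^2(I_2-I_3)\alpha+\sum m_k(\lambda_k^2-3\nu^2)q_k&=g:=-\dot W-3\nu^2(I_2-I_1)\phi\psi,\label{Q3}
\end{align}
where
\[
W=I_3\phi\dot\psi+(I_1-I_2)\dot\phi\psi+\nu\big[(I_2-I_1)\psi^2+(I_3-I_1)\phi^2\big].
\]
The series $B$ may be expanded term by term, because it is a bounded linear function of the pair $(V,f)$ in Lemma~2(a), and this pair is smooth in $\eps$.

We regard \eqref{Q1}--\eqref{Q3} as a control system on $Y\times Z$ with input $v=(\ddot\phi,\ddot\psi)$. Its final state is a continuous polynomial of degree two in the initial state and the input. Put $\tilde\lambda_k=(\lambda_k^2+\nu^2)^{1/2}$ for $k\ge0$, and $p_0=-\phi$. Then \eqref{Q1} has the form~\eqref{osc} with frequencies $\tilde\lambda_k$, $k\ge0$. By (H) and Lemma~1(c), the variables $(\phi,\dot\phi,p,\dot p)$ are exactly controllable in any time.

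\subsection{Construction of a return trajectory}

For a compact interval $K$, let $\Lambda_Kg\in Z$ be the state of~\eqref{pitch} at the right end of $K$, starting from zero at the left end. We write $\hat g(s)=\int_Kg(t)e^{-st}dt$.

\medskip
{\bf Lemma~3.} {\em Let $\Delta_2\neq0$. There is a countable set $\mathcal N\subset\R\setminus\{0\}$ such that, for any two distinct numbers $s_1,s_2\in\R\setminus\mathcal N$, the operator $\Lambda_K$ maps $\{g\in L^2(K):\hat g(s_1)=\hat g(s_2)=0\}$ onto $Z$.}

\begin{proof}
System~\eqref{pitch} is exactly controllable in any time: choose $V$ by Lemma~1(c) and compute $g\in L^2$ by Lemma~1(b). In particular, $\Lambda_K$ is onto.

The system has the constant solution $\alpha=1$, $q_k=3\nu^2/\lambda_k^2$ with torque $g=3\nu^2\Delta_2\ne0$. Steer zero to this state, stay there for a while, and return to zero, all within the first half of $K$. By adjusting the length of the stay, we obtain a torque $g_0\in\ker\Lambda_K$ with $\hat g_0(0)\neq0$. Let $\mathcal N$ be the set of real zeros of the entire function $\hat g_0$.

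The translate $g_1(t)=g_0(t-|K|/2)$ also belongs to $\ker\Lambda_K$, and $\hat g_1(s)=e^{-s|K|/2}\hat g_0(s)$. Hence the matrix $(\hat g_i(s_j))$ is invertible. Both moments of any $g$ can thus be removed without changing $\Lambda_Kg$.
\end{proof}

The next lemma uses the coning motion.

\medskip
{\bf Lemma~4.} {\em Let $\Delta_1\Delta_2\ne0$ and $T>0$. The closure of the set of states that \eqref{Q1}--\eqref{Q3} reaches from zero at time $T$ contains $\{0\}\times Z$.}

\begin{proof}
Write $\Lambda=\Lambda_{[0,T]}$. There are $O(L^{1/2})$ frequencies $\lambda_k,\tilde\lambda_k$ below $5L$. Hence all $N\in[L,2L]$ outside a set of measure $O(L^{5/6})$ satisfy
\[
|N-\tilde\lambda_k|\ge N^{1/3},\qquad |2N-\lambda_k|\ge N^{1/3}\qquad\text{for all }k\ge0 .
\]
We let $N\to\infty$ through such values. By~\eqref{sigma},
\begin{equation}\label{nonres}
\sum_{k,\pm}|N\mp\tilde\lambda_k|^{-1}+\sum_{k,\pm}|2N\mp\lambda_k|^{-1}\le CN^{-1/6}.
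\end{equation}
Fix $a,b\in C_c^\infty(0,T)$, put $\theta=1/20$, and take
\[
\phi=N^{\theta-1}a(t)\cos Nt,\qquad \psi=N^{-\theta}b(t)\sin Nt .
\]
We claim that the final state converges to $\big(0,-\frac12\Delta_1\Lambda\frac d{dt}(ab)\big)$.

{\em Out-of-plane modes.} We have
\[
\dot p_k(T)+i\tilde\lambda_kp_k(T)=-\int_0^Te^{i\tilde\lambda_k(T-s)}(\ddot\phi+4\nu^2\phi)\,ds .
\]
Seven integrations by parts bound this by $CN^{1+\theta}|N-\tilde\lambda_k|^{-7}$. By~\eqref{nonres}, $\|y(T)\|\le CN^{1+\theta-7/6}\to0$.

For intermediate times,
\[
p_k(t)=-\int_0^t\Big(\dot\phi(s)\cos\tilde\lambda_k(t-s)+4\nu^2\phi(s)\frac{\sin\tilde\lambda_k(t-s)}{\tilde\lambda_k}\Big)ds,
\]
and $\dot p_k$ is given by the same formula with $\phi$ replaced by $\dot\phi$. One integration by parts yields
\[
|p_k(t)|+N^{-1}|\dot p_k(t)|\le CN^\theta|N-\tilde\lambda_k|^{-1}.
\]
Thus $\|\frac d{dt}(\phi p)\|_{\ell^2}\le CN^{2\theta-1/6}$, while $|\frac d{dt}\phi^2|\le CN^{2\theta-1}$. The contribution of the quadratic terms in~\eqref{Q2} to $z(T)$ therefore tends to zero.

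{\em The torque.} Substitution into~\eqref{Q3} gives, uniformly in $t$,
\[
g=-\frac{\Delta_1}2\frac d{dt}(ab)+O(N^{-2\theta})+N\operatorname{Re}\big(c_N(t)e^{2iNt}\big).
\]
The functions $c_N\in C_c^\infty(0,T)$ are bounded in every $C^j$ norm as $N\to\infty$. To prove the claim, it remains to show that $N\Lambda(c_Ne^{2iNt})\to0$.

For $c\in C_c^\infty(0,T)$, solve the complexified system~\eqref{pitch} from zero with $g=ce^{2iNt}$, and put $\zeta_k^\pm[c]=\dot q_k\pm i\lambda_kq_k$. By translation invariance, this solution is smooth in time with values in $Z$, and $\dot\zeta[c]-2iN\zeta[c]=\zeta[\dot c]$. Therefore
\begin{equation}\label{res}
i(\pm\lambda_k-2N)\,\zeta_k^\pm[c]=\zeta_k^\pm[\dot c]-V,
\end{equation}
where $V=\ddot q_0+\lambda_0^2q_0$ is continuous. It follows that $\sum|\zeta_k^\pm[c]|$ converges uniformly in $t$, so the last equation of~\eqref{pitch} holds pointwise. At $t=T$ we have $g=0$, and hence $|V|\le C\|\zeta[c]\|_{\ell^1}$. Now \eqref{res} and \eqref{nonres} give, at $t=T$,
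\[
\|\zeta[c]\|_{\ell^1}\le CN^{-1/6}\big(\|\zeta[\dot c]\|_{\ell^2}+\|\zeta[c]\|_{\ell^1}\big).
\]
For large $N$ the last term is absorbed, and $\|\Lambda(ce^{2iNt})\|\le CN^{-1/6}\|\Lambda(\dot ce^{2iNt})\|$. Seven iterations give
\[
\|\Lambda(c_Ne^{2iNt})\|\le CN^{-7/6}\|c_N^{(7)}\|_{L^2},
\]
which proves the claim.

Every function in $C_c^\infty(0,T)$ is a product $ab$. The derivatives of such functions are dense in $\{g\in L^2:\hat g(0)=0\}$, and $\Lambda$ maps this space onto $Z$ by Lemma~3. Since $\Delta_1\ne0$, the lemma follows.
\end{proof}

We call a trajectory of \eqref{Q1}--\eqref{Q3} {\em regular} if the derivative of its final state with respect to the input is onto $Y\times Z$. Tilting the boom produces such a trajectory.

\medskip
{\bf Lemma~5.} {\em Let $\Delta_1\Delta_2\ne0$ and $T>0$. There is a regular trajectory on $[0,T]$ from some state $(0,z^*)$ to zero.}

\begin{proof}
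Let $K=[T/3,2T/3]$, and let $\mathcal N$ be given by Lemma~3. Consider the polynomial
\[
\Pi_\mu(s)=I_3s^2-\mu\Delta_1s+3\nu^2(I_2-I_1).
\]
For large $\mu$ it has two distinct real roots. A nonzero number is a root for at most one value of $\mu$. We may therefore fix $\mu$ such that the roots $s_1,s_2$ are real, distinct, and outside $\mathcal N$.

Take $\psi=0$. Choose $\phi\in H^2(0,T)$ such that $\phi=e^{\mu t}$ on $K$ and the solution of~\eqref{Q1} satisfies $y(0)=y(T)=0$. This is possible by exact controllability of~\eqref{Q1} on $[2T/3,T]$. Solve \eqref{Q2}, \eqref{Q3} backward from $z(T)=0$, and set $z^*=z(0)$.

Variations of the input give all values of $\delta y(T)$. It remains to obtain all values of $\delta z(T)$ with $\delta y(T)=0$. Take $\delta\phi=0$ and $\delta\psi=e^{-\mu t}\vartheta$, where $\vartheta\in H_0^2(K)$. Then $\delta y(T)=0$, the quadratic terms in~\eqref{Q2} do not change, and
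\[
\delta W=I_3\dot\vartheta-\mu\Delta_1\vartheta,\qquad \delta g=-\Pi_\mu(\partial_t)\vartheta .
\]
By variation of constants, these are exactly the functions in $L^2(K)$ whose Laplace transforms vanish at $s_1$ and $s_2$. By Lemma~3, they give all values of $\delta z(2T/3)$. The free evolution of~\eqref{pitch} is invertible, so they also give all values of $\delta z(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~1]
Apply Lemma~5 on $[T/2,T]$. Surjectivity of a bounded operator is an open condition. By the implicit function theorem, every state near $(0,z^*)$ is therefore joined to zero by a regular trajectory on this interval. By Lemma~4, one of these states is reachable from zero on $[0,T/2]$. Concatenation gives an input $\bar v$ whose trajectory on $[0,T]$ is regular and goes from zero to zero.

Let $(\mathcal E_Y,\mathcal E_Z)(x^0,v)$ be the final state of the nonlinear system, where all states are written in the chart $(y,z)$. This map is smooth by Lemma~2(c). It vanishes at the origin, and $\partial_v\mathcal E_Z(0,0)=0$. By Taylor's formula,
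\[
G(\eps,X,v)=\big(\eps^{-1}\mathcal E_Y(\eps^2X,\eps v),\ \eps^{-2}\mathcal E_Z(\eps^2X,\eps v)\big)
\]
extends smoothly to a neighborhood of $(0,0,\bar v)$. The value $G(0,0,v)$ is the final state of \eqref{Q1}--\eqref{Q3} starting from zero. Thus $G(0,0,\bar v)=0$ and $\partial_vG(0,0,\bar v)$ is onto. Hence there exist $\delta_0>0$ and a bounded continuous map $v(\eps,X,X')$ such that
\[
G\big(\eps,X,v(\eps,X,X')\big)=X'\qquad\text{for }|\eps|,\ \|X\|,\ \|X'\|\le\delta_0 .
\]
Given small $x^0$ and $x^1=(y^1,z^1)$, not both zero, put
\[
\eps^2=(\|x^0\|+\|x^1\|)/\delta_0,\qquad X=\eps^{-2}x^0,\qquad X'=(\eps^{-1}y^1,\eps^{-2}z^1).
\]
The input $\eps v(\eps,X,X')$ steers $x^0$ to $x^1$. For $x^0=x^1=0$ we use the zero input. Estimate~\eqref{cost} and continuity follow from Lemma~2(c).

Finally, let $x^0=x_e$. The map $u\mapsto z(T)$ is smooth and has zero derivative at $u=0$ by~\eqref{lin}. So $\|z(T)\|\le C\|u\|_{L^2}^2$ for small $u$. Reaching a small target $(0,z^1)$ therefore costs at least $c\|z^1\|^{1/2}$.
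\end{proof}

\section{Global controllability: Proof of Theorem~2}

The total angular momentum about the field direction is
\[
h=\ip{\I\omega}{\eta_1}+\sum m_k\ip{r_k\times(\dot r_k+\nu\eta_1\times r_k)}{\eta_1}.
\]
In terms of $h$, the $\eta_1$-component of~\eqref{hub} is
\begin{equation}\label{h}
\dot h=3\nu^2\Big(\sum m_k\,r_{k,2}\,r_{k,3}-\I_{23}\Big).
\end{equation}
By~\eqref{u} and Lemma~2(a), motions are characterized by \eqref{kin}, \eqref{boom}, and~\eqref{h}.

Put $\Sigma_1=\diag(-1,1,1)$ and $\Sigma_2=\diag(1,-1,1)$. Direct substitution shows that the following transformations take motions to motions:
\begin{align*}
\text{reflection:}\quad &(R,\omega,r_k)(t)\mapsto(\Sigma_1R\Sigma_1,\,-\Sigma_1\omega,\,\Sigma_1r_k)(t),\\
\text{reversal:}\quad &(R,\omega,r_k)(t)\mapsto(\Sigma_2R\Sigma_2,\,\Sigma_2\omega,\,\Sigma_2r_k)(-t).
\end{align*}
Reflection changes the sign of $\gamma_1$. Reversal preserves $\gamma_1$, $h$, and $\I_{33}$.

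We call $(\gamma,\dot\gamma,\xi,\dot\xi)$ the {\em boom state}. A {\em boom path} is a curve $\gamma\in H^2(0,T;S^2)$ with $\gamma_1>0$, together with a solution of~\eqref{boom}. The next lemma shows that every such path can be realized by the magnetorquers.

\medskip
{\bf Lemma~6.} {\em Given a boom path and a state $x^0$ with the same initial boom state, there is a unique motion from $x^0$ which follows this path. It depends continuously on the data.}

\begin{proof}
Choose a smooth map $R_0$ from the hemisphere $\gamma_1>0$ to $SO(3)$ with $R_0(\gamma)\eta_3=\gamma$, and write $R=R_0(\gamma)R_3(\chi)$. Equation~\eqref{boom} does not involve $\chi$. The vector $\omega-\dot\chi\gamma$ depends only on $(\gamma,\dot\gamma)$, and $\I\gamma=I_3\gamma$. Hence
\[
I_3\gamma_1(t)\,\dot\chi=h-h_0(t,\chi),
\]
where $h_0$ is a trigonometric polynomial in $\chi$. Its coefficients belong to $H^1(0,T)$ by Lemma~2(a). Together with~\eqref{h}, this is a globally Lipschitz system for $(\chi,h)$. Its solution exists on $[0,T]$ and satisfies $\chi\in H^2$.
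\end{proof}

To bring the boom to rest, we use a theorem of Duprez and Olive~\cite{DO}.

\medskip
{\bf Theorem~4.} {\em Let $\mathcal A$ generate a $C_0$-semigroup on a complex Hilbert space, and let $\mathcal B$ be an admissible control operator such that $(\mathcal A,\mathcal B)$ is exactly controllable in time $T_0$. If $\mathcal K$ is compact and no eigenvector of $(\mathcal A+\mathcal K)^*$ lies in $\ker\mathcal B^*$, then $(\mathcal A+\mathcal K,\mathcal B)$ is exactly controllable in every time $T>T_0$.}

\medskip
Let $\mathbf b_0=(\eta_1,0,0,0)$ be the stationary boom state in which the boom is straight and normal to the orbit.

\medskip
{\bf Lemma~7.} {\em Consider a compact set of boom states with a common value of $(\gamma,\dot\gamma)$, where $\gamma_1>0$. These states can be joined to $\mathbf b_0$ by boom paths of a common duration, which depend continuously on the initial state.}

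\begin{proof}
After following a fixed curve $\gamma(t)$, we may assume that $(\gamma,\dot\gamma)=(\eta_1,0)$. We then use curves $\gamma=(\sqrt{1-|e|^2},e)$ with small $e\in H_0^2(0,1;\R^2)$. Put $a_k=(\xi_{k,2},\xi_{k,3})$, so that $\xi_{k,1}=-\ip{e}{a_k}/\gamma_1$. Let $J$ be the rotation of $\R^2$ by $\pi/2$, and set
\[
D(s)=s^2+2\nu sJ+\nu^2\diag(0,-3).
\]
The last two components of~\eqref{normal} are
\begin{equation}\label{pole}
D(\partial_t)a_k+\lambda_k^2a_k=-\big(D(\partial_t)-\nu^2\big)e+(n_k-\nu^2)e .
\end{equation}
By~\eqref{normal}, $n_k-\nu^2$ is the sum of two terms. The first is independent of $k$ and is uniformly $O(\|e\|_{H^2}^2)$. The second is $O(\|e\|_{H^2}\max_t\|a\|_\HH)$ in $L^2(0,1;\ell^2)$. For initial data in a bounded set, the last term of~\eqref{pole} thus changes the final state by $O(\|e\|_{H^2}^2)$.

Drop this term and put $a_0=-e$, $l_0=-\nu^2$, and $l_k=\lambda_k^2$ for $k\geq1$. We obtain the linear system
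\begin{equation}\label{hill}
D(\partial_t)a_k+l_ka_k=V,\qquad k\ge0,\qquad V\in L^2(0,1;\R^2).
\end{equation}
We check that it is exactly controllable in time $1$. The system $(\partial_t+\nu J)^2a_k+\lambda_k^2a_k=V$, $k\ge0$, reduces to~\eqref{osc} for the variables $e^{\nu Jt}a_k$. By Lemma~1, its input is admissible and it is exactly controllable in any time. System~\eqref{hill} differs from it by an $\ell^2$-bounded operator acting on the positions, which is a compact perturbation in $\HH$.

An adjoint eigenvector of~\eqref{hill} is determined by a nonzero sequence of vectors $\pi_k\in\mathbb C^2$ with $(D(s)^*+l_k)\pi_k=0$ for some $s\in\mathbb C$. Its image under $\mathcal B^*$ is $\sum\pi_k$. The nonzero $\pi_k$ are eigenvectors of one $2\times2$ matrix with distinct eigenvalues. They are linearly independent, so their sum is nonzero. Theorem~4 applies.

For $e=0$, system~\eqref{pole} conserves
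\[
\|a\|_*^2=\sum_{k\ge1}\big(|\dot a_k|^2+\lambda_k^2|a_k|^2-3\nu^2\xi_{k,3}^2\big),
\]
and $\|\cdot\|_*$ is an equivalent norm by (H). Let $U$ be the free evolution over time $1$. By controllability, there is a bounded linear map $a\mapsto e[a]\in H_0^2$ such that the linearized equation~\eqref{pole} with $e=e[a]$ takes $0$ to $-Ua$.

Given the state $a$, apply $e=\delta\,e[a]/\max(\delta,\|a\|_*)$ to the full equation~\eqref{pole}. For $a$ in a fixed ball and for small $\delta>0$, the new state has norm at most
\[
\max(\|a\|_*-\delta,0)+C\delta^2\le\max(\|a\|_*-\delta/2,\ \delta/2).
\]
After a fixed number of such steps, the norm is at most $\delta/2$. If $\delta$ is small, the implicit function theorem provides one more step which ends exactly at $a=0$. Each step depends continuously on its initial state.
\end{proof}

By reversal, $\mathbf b_0$ can also be joined to any boom state with $\gamma_1>0$. We next construct a boom path along which the gravity gradient increases $h$, whatever the rotation of the carrier about the boom.

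\medskip
{\bf Lemma~8.} {\em If $m_1>0$, there is a periodic boom path with constant $\gamma$ such that $h(t)\to+\infty$ along every motion which follows it.}

\begin{proof}
For constant $\gamma$, equation~\eqref{boom} is the following equation in the plane $\gamma^\perp$:
\[
\ddot\xi_k+2\nu\gamma_1\,\gamma\times\dot\xi_k+(\lambda_k^2+\nu^2PS)\xi_k=-\nu^2PS\gamma .
\]
By (H), the stiffness operator is positive definite. There is thus a constant solution $\xi_k^*=O(\lambda_k^{-2})$, which belongs to $\HH$. The homogeneous equation conserves a positive definite energy, so its eigenvalues are purely imaginary.

For $\gamma=(0,-1,1)/\sqrt2$ and $k=1$, the squared frequencies are $\lambda_1^2+\nu^2$ and $\lambda_1^2-\frac32\nu^2$. They are distinct, and the second mode oscillates in the direction $(0,1,1)$. Fix a nearby $\gamma$ with $\gamma_1>0$. By continuity of simple eigenvectors, the homogeneous equation for $k=1$ has a harmonic solution $\zeta(t)$ such that $\zeta_2\zeta_3$ has a positive mean value.

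Take $\xi_1=\xi_1^*+A\zeta$ and $\xi_k=\xi_k^*$ for $k\ge2$. The mean value of $\sum m_kr_{k,2}r_{k,3}$ is a constant plus $m_1A^2$ times the mean value of $\zeta_2\zeta_3$. For large $A$, it exceeds $\max I_j\ge|\I_{23}|$. The assertion follows from~\eqref{h}.
\end{proof}

\begin{proof}[Proof of Theorem~2]
The states with boom state $\mathbf b_0$ form a cylinder $\mathcal C$ with coordinates $(\chi,\dot\chi)$. On it, $h=I_3(\nu+\dot\chi)$ and $\partial_\chi\I_{33}=2\I_{23}$. If the boom stays at $\mathbf b_0$, then \eqref{h} is a pendulum equation with the first integral
\[
E=\tfrac12I_3\dot\chi^2+\tfrac32\nu^2\I_{33}(\chi).
\]
For each large value of $E$, the part of the level set where $\dot\chi>0$ is a single periodic orbit $\Gamma_E$. It is invariant under reversal.

Let $x^0$ be a state with $\gamma_1>0$. Using Lemmas~6 and~7, steer the boom to $\mathbf b_0$ and then to the periodic path of Lemma~8. Follow this path for a time $s\ge0$. Then return to $\mathbf b_0$ by Lemma~7, applied to the compact set of all boom states on the periodic path. The resulting state $x_s\in\mathcal C$ depends continuously on $s$.

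By~\eqref{h}, the change of $h$ during the return is bounded independently of $s$. Hence $h(x_s)\to+\infty$ as $s\to\infty$. By the intermediate value theorem, $x^0$ can be steered to $\Gamma_E$ for every sufficiently large $E$.

By reversal, any state $x^1$ with $\gamma_1>0$ can be reached from $\Gamma_E$ for every sufficiently large $E$. Choose a common $E$ and connect the two motions along $\Gamma_E$. Thus any two states with $\gamma_1>0$ can be joined. By reflection, the same holds for $\gamma_1<0$.

By Lemma~2(b) and reversal, a motion passes through every state with $\gamma_1=0$ and $\dot\gamma_1\ne0$. The two signs of $\dot\gamma_1$ give passages between the regions $\gamma_1>0$ and $\gamma_1<0$ in both directions.

It remains to consider an arbitrary state with $\gamma_1=0$. Apply $u=(0,0,T^{-1/2})$ on a short interval $[0,T]$, so that $\tau=\beta T^{-1/2}\gamma\times\eta_1$. Suppose that $\gamma_1\equiv0$. Then $|\gamma\times\eta_1|=1$, and Lemma~2(b) gives
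\[
0=\ddot\gamma_1=\beta T^{-1/2}\ip{\M^{-1}(\gamma\times\eta_1)}{\gamma\times\eta_1}+o(1)\qquad\text{in }L^2(0,T).
\]
This is impossible for small $T$, since the norm of the first term is bounded away from zero. So the state can be steered to one with $\gamma_1\ne0$. By reversal, it can also be reached from such a state. This completes the proof.
\end{proof}

\section{Conclusion}

Under (H) and $\Delta_1\Delta_2\neq0$, magnetorquers control the attitude and all bending modes of the satellite near $x_e$ in arbitrarily short time, although the field direction never changes. Taking $x^1=x_e$ in Theorem~1 and recomputing the control at the times $0,T,2T,\dots$ gives a sampled feedback law. It is continuous in the measured state and locally stabilizes the full state in finite time.

Theorem~2 gives no bound on the time or on the magnetic moment. Its proof may use large deflections, so it is a statement about the model with a linear elastic law. Controllability with a prescribed bound on $|u(t)|$, booms with different stiffnesses in the two bending planes, and small-time controllability when $\Delta_1\Delta_2=0$ are not addressed here.

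\begin{thebibliography}{99}

\bibitem{Sus} H.~J. Sussmann. A general theorem on local controllability. {\em SIAM J. Control Optim.}, 25:158--194, 1987.

\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov. {\em Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{Cor} J.-M. Coron. {\em Control and Nonlinearity}. American Mathematical Society, 2007.

\bibitem{CC} J.-M. Coron and E.~Cr\'epeau. Exact boundary controllability of a nonlinear KdV equation with critical lengths. {\em J. Eur. Math. Soc.}, 6:367--398, 2004.

\bibitem{Tank} J.-M. Coron. Local controllability of a 1-D tank containing a fluid modeled by the shallow water equations. {\em ESAIM Control Optim. Calc. Var.}, 8:513--554, 2002.

\bibitem{CL} J.-M. Coron and P.~Lissy. Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components. {\em Invent. Math.}, 198:833--880, 2014.

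\bibitem{BM} K.~Beauchard and F.~Marbach. Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations. {\em J. Math. Pures Appl.}, 136:22--91, 2020.

\bibitem{Bhat} S.~P. Bhat. Controllability of nonlinear time-varying systems: applications to spacecraft attitude control using magnetic actuation. {\em IEEE Trans. Automat. Control}, 50:1725--1735, 2005.

\bibitem{Yang} Y.~Yang. Controllability of spacecraft using only magnetic torques. arXiv:1507.06963, 2015.

\bibitem{YZK} Ye.~Yevgenieva, A.~Zuyev, and Ju.~Kalosha. On the controllability of an orbiting satellite model with electromagnetic-only actuation. arXiv:2408.00697, 2024.

\bibitem{KYZ} J.~Kalosha, Ye.~Yevgenieva, and A.~Zuyev. Partial stabilization of an orbiting satellite model with a flexible attachment. arXiv:2311.09691, 2023.

\bibitem{BaL} J.~Baillieul and M.~Levi. Rotational elastic dynamics. {\em Physica D}, 27:43--62, 1987.

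\bibitem{LM} W.~Littman and L.~Markus. Exact boundary controllability of a hybrid system of elasticity. {\em Arch. Rational Mech. Anal.}, 103:193--236, 1988.

\bibitem{CdN} J.-M. Coron and B.~d'Andr\'ea-Novel. Stabilization of a rotating body beam without damping. {\em IEEE Trans. Automat. Control}, 43:608--618, 1998.

\bibitem{Kit} C.~Kitsos. Quadratic returns for a moving water tank: an explicit right inverse and a Sylvester representation. arXiv:2610.35319, 2026.

\bibitem{Liu} W.~Liu. An approximation algorithm for nonholonomic systems. {\em SIAM J. Control Optim.}, 35:1328--1365, 1997.

\bibitem{BL} K.~Beauchard and C.~Laurent. Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control. {\em J. Math. Pures Appl.}, 94:520--554, 2010.

\bibitem{Har} A.~Haraux. S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire. {\em J. Math. Pures Appl.}, 68:457--465, 1989.

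\bibitem{KL} V.~Komornik and P.~Loreti. {\em Fourier Series in Control Theory}. Springer, 2005.

\bibitem{DO} M.~Duprez and G.~Olive. Compact perturbations of controlled systems. {\em Math. Control Relat. Fields}, 8:397--410, 2018.

\end{thebibliography}

\end{document}
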